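# Distributed Greedy-GQ Reaches Local Minimizers with Linear Speedup

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the consensus-based Greedy-GQ algorithm of Stanković, Beko and Stanković. Their weak convergence theorem is replaced by finite-time bounds for greedy and Gibbs target policies, under Markovian sampling on time-varying directed networks. No projection is used, the estimates are not assumed bounded, and the local feature covariances may be singular. For the greedy policy, we show that consensus can trap the agents at a point that is not stationary for the projected Bellman error. Logarithmically many random perturbations during start-up remove such traps. On a doubly stochastic network, each of the $N$ agents then ends $T$ steps at squared distance $\tilde O(1/(NT))$ from a set of local minimizers, plus a network term of higher order in $1/T$. The leading term is optimal up to logarithms.**

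## I. Introduction

Q-learning with linear function approximation can diverge when it is trained off-policy. The *Greedy-GQ* algorithm [2] addresses this by descending the projected Bellman error on two time-scales. Stanković, Beko and Stanković [1] combined it with *consensus*, so that agents with different behavior policies can learn a common Q-function. Their main theorem states that, as the step sizes vanish, the estimates concentrate near a bounded set of stationary points. It assumes tightness of the estimates and a nonsingular feature covariance at every agent. It gives no rate, and the gain from collaboration is not quantified.

The finite-time analyses of Greedy-GQ in [3]–[6] concern one agent and a *smooth* target policy. The sharpest bound among them for the basic algorithm is $O(\log T/\sqrt T)$, for the squared gradient at a randomly selected iterate [6]. Asymptotic stability of unprojected two-time-scale recursions is treated in [7]. Linear speedup is known for federated policy evaluation and tabular Q-learning [8].

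With the *greedy* policy, the criterion is in general nonconvex, nonsmooth and not Clarke regular. Decentralized subgradient methods for such functions approach the critical points of a conservative field [9], [10]. Rates are available for bounded deterministic subgradient sequences, with exponents that deteriorate with the number of dimensions in a stratification [11]. Convergence to local minimizers holds for generic regular functions [12], [13], but can fail without regularity [14].

This paper proves the following.

1. For the greedy policy, the algorithm of [1] remains bounded. Outside a short set of times it stays near its equilibria, with an explicit error bound that exhibits linear speedup (Theorem 1).
2. These equilibria need not be stationary points of the criterion, even under all the assumptions of [1] (Section V).
3. After a randomized start-up phase, the same algorithm stays near a set $\Lambda$ of *local minimizers* (Theorem 2). No genericity is required. On a doubly stochastic network with mixing time $\tau$, with high probability,
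$$\operatorname{dist}^2(\theta_i(n),\Lambda)=\tilde O\Big(\frac1{NT}+\frac{\tau^2}{T^2}\Big)\quad\text{for all } i \text{ and all } n\in[T/2,T].$$
In linear MDPs the limit is the optimal Q-function, provided the agents cover the feature space *jointly* (Corollary 1).
4. For Gibbs policies, the unmodified algorithm has average squared gradient $\tilde O(1/\sqrt{NT})$ for large $T$ (Theorem 3).

The main tool is a thresholding map that removes every component of the update affected by tie-breaking. Projecting iterates onto nearby strata is an idea of [11]–[13]. Here a single piecewise affine map handles all strata. Its construction was suggested by the boundedness theorems for products of projections [15], [16]. Random perturbations for leaving saddle points are familiar from smooth optimization [17], and bounding the tracking error by the slow motion follows [6].

Section II defines the algorithm and Section III its network-level model. The proofs are in Section IV and the counterexample is in Section V.

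## II. Problem Formulation. Definition of the Algorithm

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, $\gamma\in[0,1)$, and $Q_\theta(s,a)=\theta^T\phi(s,a)$ with $\theta\in\mathbb R^p$. At time $n$, agent $i$ follows its own behavior policy and observes a state, an action, a next state and a reward,
$$Z_i(n)=(S_i(n),A_i(n),S_i'(n),R_i(n)).$$
Let $\mu_i$ be the steady-state law of $Z_i(n)$ and $E_i$ the expectation under it. Write $\phi_i(n)=\phi(S_i(n),A_i(n))$.

For the *greedy class*, $V_\theta(s)=\max_aQ_\theta(s,a)$. For the *Gibbs class*, $V_\theta(s)=\sum_a\pi_\theta(a|s)Q_\theta(s,a)$, where $\pi_\theta(a|s)\propto\exp\kappa(Q_\theta(s,a))$ and $\kappa\in C^\infty$. Define
$$\Delta_i(n;\theta)=R_i(n)+\gamma V_\theta(S_i'(n))-\theta^T\phi_i(n),$$
$$C_i=E_i\{\phi_i\phi_i^T\},\qquad w_i^*(\theta)=C_i^{+}E_i\{\Delta_i(\theta)\phi_i\},$$
where $C_i^+$ is the pseudoinverse. The criterion is the weighted projected Bellman error
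$$J(\theta)=\tfrac12\sum_i\bar\psi_iq_i\,w_i^*(\theta)^TC_iw_i^*(\theta).\tag{1}$$
Here $q_i>0$, and $\bar\psi$ is a positive probability vector. The choice in [1] is $\bar\psi_i=1/N$.

The algorithm is
$$\begin{aligned}
F_i(n)&=\Delta_i(n;\theta_i(n))\phi_i(n)-\gamma\hat\phi_i(n)\phi_i(n)^Tw_i(n),\\
\theta_i(n+1)&=\textstyle\sum_ja_{ij}(n)\,[\theta_j(n)+\alpha q_jF_j(n)]+u(n+1),\\
w_i(n+1)&=w_i(n)+\beta[\Delta_i(n;\theta_i(n))-\phi_i(n)^Tw_i(n)]\phi_i(n),
\end{aligned}\tag{2}$$
where $A(n)=[a_{ij}(n)]$ is row-stochastic.

For the greedy class, $\hat\phi_i(n)$ is the feature vector of an action maximizing $Q_{\theta_i(n)}(S_i'(n),\cdot)$. Ties are broken by any nonanticipating rule. For the Gibbs class, $\hat\phi_i(n)=\phi+Q_\theta\nabla\log\pi_\theta$, evaluated at $\theta_i(n)$, $S'_i(n)$ and an action drawn from $\pi_\theta$ with independent randomness. This is an unbiased estimate of $\nabla V_\theta(S_i'(n))$.

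The *perturbation* $u(n)$ vanishes unless $n\in\{m,2m,\dots,Hm\}$. At those times it is zero with probability $1/2$, and otherwise uniform on the ball of radius $\rho$, independently of everything else. It is common to all agents, so a shared random seed suffices. **For $H=0$, (2) is the algorithm of [1].**

We use two solution concepts for the greedy class. Let $\mathcal D(\theta)$ be the polytope of mean directions
$$\sum_i\bar\psi_iq_i\big[C_iw_i^*(\theta)-\gamma E_i\{\hat\phi_i\phi_i^T\}w_i^*(\theta)\big],\tag{3}$$
where $\hat\phi_i$ ranges over the functions of $(s,a,s')$ with values in the convex hull of the greedy feature vectors at $s'$. The *equilibrium set* is $\mathcal E=\{\theta:0\in\mathcal D(\theta)\}$. In the absence of ties, $\mathcal D(\theta)=\{-\nabla J(\theta)\}$.

A *minimizing set* is a nonempty compact connected set $\Lambda$ on which $J$ is constant, such that $J$ is strictly larger at all other points of a neighborhood of $\Lambda$. All its points are local minimizers.

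## III. Global Model

Let $\mathbf 1_s$ be the coordinate vector of state $s$, and introduce the column vectors
$$\xi(\theta)=(1,\theta,V_\theta),\qquad d_i(n)=(R_i(n),-\phi_i(n),\gamma\mathbf 1_{S_i'(n)}).$$
Then $\Delta_i(n;\theta)=d_i(n)^T\xi(\theta)$. Put $D_i=E_i\{\phi_id_i^T\}$, $M_i=E_i\{\mathbf 1_{S_i'}\phi_i^T\}$ and $W_i^*=C_i^+D_i$. The columns of $D_i$ lie in the range of $C_i$, so $C_iW_i^*=D_i$. Also $w_i^*(\theta)=W_i^*\xi(\theta)$.

For the analysis only, define $W_i(0)=W_i^*$,
$$W_i(n+1)=W_i(n)+\beta\phi_i(n)[d_i(n)^T-\phi_i(n)^TW_i(n)],\tag{4}$$
$$Y_i(n)=\begin{bmatrix}0\\-\phi_i(n)d_i(n)^T\\ \gamma\mathbf 1_{S_i'(n)}\phi_i(n)^TW_i(n)\end{bmatrix},\qquad \bar Y_i=\begin{bmatrix}0\\-D_i\\ \gamma M_iW_i^*\end{bmatrix}.$$
These matrices depend on the observations of agent $i$ alone, and not on the estimates. This is why the noise averages across agents although the $w_i$ are never exchanged. Let $\bar Y=\sum_i\bar\psi_iq_i\bar Y_i$.

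Consider the greedy class. A deterministic policy $\pi$ is greedy on a closed polyhedral cone of parameters. On that cone $\xi(\theta)=\xi(0)+L_\pi\theta$, where the matrix $L_\pi$ has zero first row, and $J$ equals a convex quadratic $J^\pi$. The matrices $\bar Y_i$ and $D_i^TW_i^*$ differ only in their first rows. Hence
$$\nabla J^\pi(\theta)=L_\pi^T\bar Y\xi(\theta)\quad\text{if }\pi\text{ is greedy at }\theta.\tag{5}$$
Extend the action selected by agent $i$ to a policy $\pi_i(n)$ that is greedy at $\theta_i(n)$. For bounded rewards and every $\theta$,
$$F_i(n)=-L_{\pi_i(n)}^TY_i(n)\xi(\theta)+O\big(|\theta_i(n)-\theta|+|w_i(n)-W_i(n)\xi(\theta)|\big).\tag{6}$$

*1) Consensus Part:* Fix a horizon $T\ge1/\alpha$.

**(B1)** The sequence $\{A(n)\}$ is independent of the observations.

We condition on this sequence throughout. Choose probability vectors with $\psi(n)^T=\psi(n+1)^TA(n)$, for instance by recursion backwards from $T$. Put
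$$\bar\theta(n)=\sum_i\psi_i(n)\theta_i(n),\qquad Y(n)=\sum_i\psi_i(n)q_iY_i(n).$$
Then
$$\bar\theta(n+1)=\bar\theta(n)+\alpha\sum_i\psi_i(n)q_iF_i(n)+u(n+1).\tag{7}$$

For any sequence $X$, let $\langle X\rangle_n=\alpha\sum_{k<n}(1-\alpha)^{n-1-k}X(k)$. This filter satisfies
$$\alpha X(n)=\langle X\rangle_{n+1}-\langle X\rangle_n+\alpha\langle X\rangle_n.\tag{8}$$

Three numbers describe the network up to time $T$. The *mixing time* $\tau$ is an integer such that any two rows of any product $A(n+\tau-1)\cdots A(n)$ are within total variation distance $1/2$. The other two are
$$\sigma^2=\max_{n\le T}\sum_i\psi_i(n)^2,\qquad \nu=\max_{n\le T}\sum_i|\langle\psi_i-\bar\psi_i\rangle_n|.$$
Given $\delta\in(0,1)$, put $\ell=\log(2NT/\delta)$. The accuracy in our results is any number
$$\varepsilon\ \ge\ \sigma\sqrt{\beta\ell}+(\beta+\alpha\tau)\ell+\nu.\tag{9}$$

*Remark 1:* For doubly stochastic matrices, take $\psi_i(n)=\bar\psi_i=1/N$. Then $\sigma^2=1/N$ and $\nu=0$.

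The random networks of [1, (A1)–(A4)] are also covered. There, the rows of $A(n)\cdots A(k)$ converge to a vector $\psi(k)^T$ geometrically in mean, uniformly in $k$ ([18], [1, Lemma 1]). A union bound gives $\tau=O(\ell)$ with probability $1-\delta$. Approximate $\psi(k)$ by the product up to time $(k+n)/2$ and apply (A4). This shows that $E\{(\psi_i(k)-\bar\psi_i)(\psi_i(n)-\bar\psi_i)\}\to0$ as $n-k\to\infty$. Thus $\langle\psi_i-\bar\psi_i\rangle_n\to0$ in $L^2$ as $\alpha\to0$, uniformly in $n$. Its increments are at most $2\alpha$, so $\nu\to0$ in probability when $\alpha T$ is fixed.

## IV. Convergence Analysis

Fix $K_0\ge1$ and $\lambda\in(0,1)$.

**(B2)** The processes $Z_1,\dots,Z_N$ are independent. Given $Z_i(0),\dots,Z_i(n-1)$, the law of $Z_i(n+k)$ is within $K_0\lambda^k$ of $\mu_i$ in total variation. Agent $i$ visits only state-action pairs of positive $\mu_i$-probability. The quantities $|R_i(n)|$, $q_i$, $\|C_i^+\|$, $|\theta_i(0)|$ and $|w_i(0)|$ are at most $K_0$.

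**(B3)** $J(\theta)\to\infty$ as $|\theta|\to\infty$.

*Remark 2:* The mixing condition holds for irreducible aperiodic finite chains. Condition (B3) follows from (A7)–(A9) of [1]. Indeed, by (A8), $r^{-1}\sum_iq_iD_i\xi(r\theta)$ converges uniformly on the unit sphere as $r\to\infty$. The limit is continuous, and by (A9) it does not vanish.

By (B2), $\phi_i(n)$ lies in the range of $C_i$. The component of $w_i$ in $\ker C_i$ is therefore constant and has no effect on (2). We take it to be zero.

Below, $K$ and $c$ denote sufficiently large and sufficiently small positive constants, which may change between occurrences. They, and the constants in $O(\cdot)$, depend only on $\phi,\gamma,\kappa,K_0,\lambda$ and the function $J$. In Theorem 1 they may also depend on the map $\mathcal D$. They have *no other dependence on $N$*. For example, they are unchanged when every agent is replaced by the same number of independent copies.

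We always assume
$$\alpha\le c\beta,\qquad\varepsilon\le c,\tag{10}$$
and, when $H>0$,
$$\rho\le c,\qquad K\log(1/\varepsilon)\le\alpha m\le c\rho^2/\varepsilon.\tag{11}$$

*1) Noise Estimates:* We begin with a standard martingale approximation.

**Lemma 1:** Let $\zeta_i(k)=f_i(Z_i(k))-E_if_i$, where $|f_i|\le K$. Let $v_i(k)$ be a function of $Z_i(0),\dots,Z_i(k-1)$, with $|v_i(k)|\le K$ and $|v_i(k+1)-v_i(k)|\le K\beta$. For deterministic coefficients $a=(a_i(k))_{i\le N,k<T}$ and $r>0$, with probability at least $1-2e^{-r}$,
$$\Big|\sum_{i,k}a_i(k)\zeta_i(k)v_i(k)\Big|\le K\Big(\sqrt r\|a\|_2+\beta\|a\|_1+\max_k\sum_i|a_i(k)|\Big).$$

*Proof:* Put
$$h_i(k)=\sum_{j=k}^{T-1}a_i(j)E\{\zeta_i(j)\mid Z_i(0),\dots,Z_i(k-1)\}.$$
By (B2), $|h_i(k)|\le K\sum_{j\ge k}\lambda^{j-k}|a_i(j)|$. Hence $\|h\|_1\le K\|a\|_1$ and $\|h\|_2\le K\|a\|_2$, with deterministic entrywise bounds.

The variables $\chi_i(k)=a_i(k)\zeta_i(k)+h_i(k+1)-h_i(k)$ are martingale differences. The sum in question equals
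$$\sum_{i,k}\chi_i(k)v_i(k)+\sum_{i,\,k\ge1}h_i(k)[v_i(k)-v_i(k-1)]+\sum_ih_i(0)v_i(0).$$
Order the first sum agent by agent. By independence it is a martingale, and Azuma's inequality gives the first term of the bound. The other two sums give the remaining terms. ∎

**Lemma 2:** Fix at most $K$ families $(f_i)_{i\le N}$ of functions bounded by $K$. There is $c_0>0$ such that, with probability at least $1-\delta/2$, the following hold for all $i$ and $k\le n\le T$:

(a) $\|W_i(n)-W_i^*\|\le K\sqrt{\beta\ell}$.

(b) On the range of $C_i$, $\big\|\prod_{j=k}^{n-1}(I-\beta\phi_i(j)\phi_i(j)^T)\big\|\le Ke^{-c_0\beta(n-k)}$.

(c) $\|\langle Y-\bar Y\rangle_n\|\le K\varepsilon$, and $|\langle\sum_i\psi_if_i(Z_i)-\sum_i\bar\psi_iE_if_i\rangle_n|\le K\varepsilon$ for each family.

*Proof:* We apply Lemma 1 entrywise with $r=K\ell$, at most $KNT$ times.

By (4), $\tilde W_i=W_i-W_i^*$ satisfies
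$$\tilde W_i(n)=\beta\sum_{k<n}(I-\beta C_i)^{n-1-k}\big[(\phi_id_i^T-D_i)-(\phi_i\phi_i^T-C_i)W_i\big](k).\tag{12}$$
The bracket has its columns in the range of $C_i$, where $\|I-\beta C_i\|\le1-\beta/K_0$. On the right side, stop $W_i$ when $\|\tilde W_i\|$ first exceeds $1$. Lemma 1 then applies with $\|a\|_2\le K\sqrt\beta$, $\|a\|_1\le K$ and coefficients of size $O(\beta)$. It bounds the right side by $K\sqrt{\beta\ell}<1$. So stopping never occurs, and (a) follows.

For (b), take a window of $j=\lceil s/\beta\rceil$ steps, with $s$ a small constant. Lemma 1 gives $\|\beta\sum(\phi_i\phi_i^T-C_i)\|\le K\sqrt{\beta\ell}$ on this window. Expanding the product bounds its norm on the range of $C_i$ by
$$1-\beta j/K_0+K(\beta j)^2+K\sqrt{\beta\ell}\le1-s/(2K_0).$$
Every single factor has norm at most one, which proves (b).

For (c), multiply (12) by $\psi_i(n)q_iM_i$ and sum over $i$. Now $\|a\|_2\le K\sigma\sqrt\beta$, so
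$$\Big\|\sum_i\psi_i(n)q_iM_i\tilde W_i(n)\Big\|\le K(\sigma\sqrt{\beta\ell}+\beta).\tag{13}$$
The nonzero blocks of $Y_i-\bar Y_i$ are $-(\phi_id_i^T-D_i)$ and $\gamma(\mathbf 1_{S_i'}\phi_i^T-M_i)W_i+\gamma M_i\tilde W_i$. The last term is covered by (13). For the others, use Lemma 1 with $a_i(k)=\alpha(1-\alpha)^{n-1-k}\psi_i(k)q_i$, for which $\|a\|_2\le K\sigma\sqrt\alpha$. Finally, $\|\langle\sum_i(\psi_i-\bar\psi_i)q_i\bar Y_i\rangle_n\|\le K\nu$. The families $(f_i)$ are treated in the same way. ∎

*2) The Greedy Class:* For a cone or subspace $\Gamma$, let $P_\Gamma$ be the orthogonal projection onto its span.

**Lemma 3:** There is a finite family $\mathcal C$ of closed polyhedral cones, containing $\{0\}$, such that for every $h>0$ there are maps $\mathcal T_h:\mathbb R^p\to\mathbb R^p$ and $\Gamma_h:\mathbb R^p\to\mathcal C$ with the following properties.

(a) $\mathcal T_h$ is continuous and $|\mathcal T_h(x)-x|\le Kh$.

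(b) Each set $\{x:\Gamma_h(x)=\Gamma\}$ is convex. On it, $\mathcal T_h$ takes values in $\Gamma$ and is affine with linear part $P_\Gamma$.

(c) A deterministic policy that is greedy at some point within distance $h$ of $x$ is greedy on all of $\Gamma_h(x)$.

*Proof:* Let $\mathcal N$ be the symmetric set of normalized nonzero differences $\phi(s,a)-\phi(s,a')$. A *flat* is an intersection of hyperplanes $\mathbf n^\perp$ with $\mathbf n\in\mathcal N$, the whole space included. Let $c_*>0$ be a lower bound for the nonzero values of $|P_X\mathbf n|$ over all flats $X$ and all $\mathbf n\in\mathcal N$.

Choose $a_p,a_{p-1},\dots,a_1>0$, in this order, so that
$$c_*\sqrt{a_d}\ge2+\sqrt{a_{d+1}+\dots+a_p},$$
and put $r_d=\sqrt{a_1+\dots+a_d}$, $r_0=0$. Take a finite net of the unit sphere of every nonzero flat $X$. Let $\mathcal K$ be the polytope defined by the constraints $v^Tx\le r_{\dim X}$, for all such $X$ and all $v$ in the net of $X$. We claim that, for sufficiently fine nets,
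$$v\text{ active at }x\in\mathcal K,\quad \mathbf n\in\mathcal N,\quad \mathbf n^Tv>0\quad\Longrightarrow\quad\mathbf n^Tx>1.\tag{14}$$

Otherwise, take counterexamples with mesh tending to zero, and pass to a convergent subsequence with $X$ and $\mathbf n$ fixed. Let $d=\dim X$. The limit satisfies $|P_{X'}x|\le r_{\dim X'}$ for every flat $X'$. It also satisfies $P_Xx=r_dv$, $\mathbf n^Tv\ge0$ and $\mathbf n^Tx\le1$, and we have $P_X\mathbf n\ne0$. The flat $X'=X\cap\mathbf n^\perp$ has dimension $d-1$, so
$$\frac{(\mathbf n^TP_Xx)^2}{|P_X\mathbf n|^2}=|P_Xx|^2-|P_{X'}x|^2\ge a_d.$$
Moreover, $|x-P_Xx|^2\le r_p^2-r_d^2$. These two bounds give $\mathbf n^Tx\ge2$, a contradiction.

Let $x_0$ be the Euclidean projection of $x$ onto $h\mathcal K$. Define $\mathcal T_h(x)=x-x_0$, and let $\Gamma_h(x)$ be the normal cone of $h\mathcal K$ at $x_0$. Property (a) is immediate. Each set in (b) is the sum of the relative interior of a face and its normal cone, which gives (b).

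Suppose that $\pi$ is not greedy at some $v\in\Gamma_h(x)$. Then $\mathbf n^Tv>0$ for a normalized difference $\mathbf n$ of the form $\phi(s,a)-\phi(s,\pi(s))$. The normal cone is generated by the active constraints, so (14) gives $\mathbf n^Tx_0>h$. Applying (14) to $-\mathbf n$ then excludes $\mathbf n^T(x-x_0)<0$. Hence $\mathbf n^Tx>h$, and $\pi$ is not greedy anywhere within distance $h$ of $x$. ∎

If $\pi$ and $\pi'$ are both greedy on $\Gamma$, then $L_\pi$ and $L_{\pi'}$ agree on its span, so
$$P_\Gamma L_\pi^T=P_\Gamma L_{\pi'}^T.\tag{15}$$
For $y\in\Gamma\in\mathcal C$, we may therefore define $g_\Gamma(y)=P_\Gamma\nabla J^\pi(y)$ using any such $\pi$. Put
$$\Sigma_\Gamma=\{y\in\Gamma:g_\Gamma(y)=0\},\qquad\Sigma=\bigcup_\Gamma\Sigma_\Gamma,\qquad\mathcal V=J(\Sigma).$$

The points of $\Sigma_\Gamma$ minimize $J$ on $\Gamma$. There the $w_i^*$ are affine in $\theta$, and (1) is strictly convex in $w_i^*\in\operatorname{range}C_i$. Thus $J$ and all the $w_i^*$ are constant on $\Sigma_\Gamma$. In particular $\mathcal V$ is finite. It is nonempty because $0\in\Sigma$.

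Hoffman's theorem [19] bounds the distance to the solution set of a solvable system of linear equations and inequalities by a constant times the residual. If $\Sigma_\Gamma$ is empty, $|g_\Gamma|$ is bounded below on bounded parts of $\Gamma$. Hence, for $y$ in a fixed bounded part of $\Gamma$,
$$|g_\Gamma(y)|\le c\ \Longrightarrow\ \operatorname{dist}(y,\Sigma_\Gamma)\le K|g_\Gamma(y)|.\tag{16}$$
Expanding $J^\pi$ at the nearest point of $\Sigma_\Gamma$ gives
$$\operatorname{dist}(J(y),\mathcal V)\le K|g_\Gamma(y)|^2.\tag{17}$$
When $|g_\Gamma(y)|>c$, (17) holds by boundedness.

We now construct a Lyapunov function. Let $n_0=\tau\lceil\log_2(1/\alpha)\rceil$ and $t_0=\alpha n_0$, so that $t_0\le K\varepsilon$. Let $\pi(n)$ be greedy at $\bar\theta(n)$, and set
$$\eta(n)=\langle Y-\bar Y\rangle_n,\qquad x_n=\bar\theta(n)+L_{\pi(n)}^T\eta(n)\xi(\bar\theta(n)).$$
Let $x(t)$ interpolate $x_n$ linearly at the times $t=\alpha n\ge t_0$. At a perturbation, $x$ jumps between the values computed just before and just after adding $u(n)$. With a large constant $K_1$, put
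$$y(t)=\mathcal T_{K_1\varepsilon}(x(t)),\qquad \Gamma(t)=\Gamma_{K_1\varepsilon}(x(t)),\qquad g(t)=g_{\Gamma(t)}(y(t)).$$
Finally, let $\omega=c_0\beta/\alpha$ and
$$z(t)=e^{-\omega(t-t_0)}+\int_{(t_0,t]}e^{-\omega(t-s)}|dy(s)|,$$
$$U=J(y)+\omega^{-1/2}z^2,\qquad G=(|g|^2+z^2)^{1/2}.$$

**Lemma 4:** On the event of Lemma 2, $|\theta_i(n)|+|w_i(n)|\le K$ for $n\le T$, and $|\theta_i(n)-y(\alpha n)|\le K\varepsilon$ for $n_0\le n\le T$. A perturbation increases $U$ by at most $K\rho$. Except at finitely many times,
$$|\dot y|\le K(G+\varepsilon),\qquad\dot U\le-\tfrac12G^2+K_2\varepsilon^2,\qquad\operatorname{dist}(U,\mathcal V)\le K_3G^2.\tag{18}$$
Put $b=4K_2K_3\varepsilon^2$, and call $[v-b,v+b]$ the *band* of $v\in\mathcal V$. On any interval without perturbations:

(P1) $U$ cannot cross upwards any value at distance at least $b$ from $\mathcal V$.

(P2) The total time that $U$ spends outside the bands is less than $t_1=K\log(1/\varepsilon)$.

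*Proof: Step 1: localization.* Let $J_0$ exceed by one both $\max\mathcal V$ and $\max_{|\theta|\le K_0+2}J(\theta)$. By (B3), choose $B$ such that $J(\theta)\le J_0+1$ implies $|\theta|\le B-2$. We work up to the largest $T'\le T$ such that $|\theta_i(n)|\le B$ for all $i$ and all $n\le T'$.

Lemma 2(b) gives $|w_i(n)|\le K$, and hence $|F_i(n)|\le K$. Over $\tau$ steps, the diameter of $\{\theta_i\}$ is at least halved, up to an error $K\alpha\tau$. Perturbations do not change it. So the diameter is at most $K\alpha\tau\le K\varepsilon$ for $n\ge n_0$. For $n\le n_0$ we have $|\theta_i(n)|\le K_0+Kt_0\le K_0+1$, so $T'\ge n_0$.

*Step 2: slow motion.* Consider a step from $n\ge n_0$ to $n+1$, before any perturbation is added. Let $\Gamma$ be any cone of $\mathcal C$ on which $\pi(n)$, $\pi(n+1)$ and all the $\pi_i(n)$ are greedy. Write $\xi_n=\xi(\bar\theta(n))$, $y_n=y(\alpha n)$, and
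$$e_i(n)=w_i(n)-W_i(n)\xi(y_n),\qquad e(n)=\max_i|e_i(n)|.$$
By Step 1 and Lemmas 2(c) and 3(a), the points $\theta_i(n)$, $\bar\theta(n)$, $x_n$ and $y_n$ are within $K\varepsilon$ of each other. By (6), (7) and (15),
$$P_\Gamma(x_{n+1}-x_n)=P_\Gamma L_{\pi(n)}^T\big[-\alpha Y(n)\xi_n+\eta(n+1)\xi_{n+1}-\eta(n)\xi_n\big]+\alpha O(\varepsilon+e(n)).$$
By (8), the bracket equals
$$-\alpha\bar Y\xi_n-\alpha\eta(n)\xi_n+\eta(n+1)(\xi_{n+1}-\xi_n)=-\alpha\bar Y\xi_n+O(\alpha\varepsilon).$$
Using (5), we obtain for every $y'\in\Gamma$
$$P_\Gamma(x_{n+1}-x_n)=-\alpha g_\Gamma(y')+\alpha O\big(\varepsilon+e(n)+|y'-\bar\theta(n)|\big).\tag{19}$$

Choose $K_1$ so that $\bar\theta(n)$, $\bar\theta(n+1)$ and all the $\theta_i(n)$ are within $K_1\varepsilon$ of $x(t)$ throughout the step. By Lemma 3(c), (19) applies to $\Gamma(t)$. By Lemma 3(b), the step splits into finitely many intervals on which $\Gamma(t)$ is constant. On each of them,
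$$\dot y=P_{\Gamma(t)}\dot x=-g+O(\varepsilon+e(n)),\qquad\frac{d}{dt}J(y)=g^T\dot y.\tag{20}$$

*Step 3: fast motion.* From (2) and (4),
$$e_i(n+1)=(I-\beta\phi_i\phi_i^T)e_i(n)+\beta\phi_id_i^T[\xi(\theta_i(n))-\xi(y_n)]-W_i(n+1)[\xi(y_{n+1})-\xi(y_n)].$$
All terms lie in the range of $C_i$. The second is $O(\beta\varepsilon)$ and the third is $O(|y_{n+1}-y_n|)$. Lemma 2(b) therefore gives
$$e(n)\le K(\varepsilon+z(t)),\qquad\alpha n\le t<\alpha(n+1).\tag{21}$$

*Step 4: descent.* The first bound in (18) follows from (20) and (21), and the third from (17). Since $\dot z=-\omega z+|\dot y|$, for $\omega\ge1$ we have
$$\dot U\le-|g|^2+K|g|(\varepsilon+z)-2\sqrt\omega z^2+Kz(|g|+\varepsilon+z).$$
Here $K$ does not depend on $\omega$, and $\omega$ is large by (10). Young's inequality gives the second bound in (18). Consequently,
$$\operatorname{dist}(U,\mathcal V)\ge b\ \Longrightarrow\ \dot U\le-\tfrac14G^2\le-\frac{\operatorname{dist}(U,\mathcal V)}{4K_3}.\tag{22}$$
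This proves (P1). Integrating $4K_3/\operatorname{dist}(\cdot,\mathcal V)$ over the part of $[0,J_0+1]$ outside the bands proves (P2), provided $U\le J_0+1$ at the start of the interval.

*Step 5: boundedness.* We have $U(t_0)\le J_0$. At a perturbation, $y$ moves by $u(n)+O(\varepsilon)$, so $y$ and $z$ jump by at most $2\rho$. If $U\le J_0$ beforehand, then $\omega^{-1/2}z\le\sqrt{J_0}$, and $U$ increases by at most $K\rho\le1$. By (P1), (P2) and (11), $U\le\max\mathcal V+b\le J_0$ before the next perturbation.

By induction, $U\le J_0+1$ throughout. Thus $|y|\le B-2$ and $|\theta_i(T')|\le B-1$. One more step increases $\max_i|\theta_i|$ by less than one, so $T'=T$. ∎

Suppose that $U$ stays in one band during an unperturbed interval of length at most $s$, where $s\ge1$. Integrating (18) and using the Cauchy–Schwarz inequality gives
$$\int G^2\le K\varepsilon^2s,\qquad\int(|\dot y|+z)\le K\varepsilon s.\tag{23}$$
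Call $t$ *quiet at level $v$* if $U$ stays in the band of $v$ on $[t-1,t]$, with no perturbation. Then $G\le K\varepsilon$ somewhere in this interval. By (16), (23) and the finiteness of $\mathcal V$,
$$z(t)\le K\varepsilon,\qquad\operatorname{dist}\big(y(t),\Sigma\cap\{J=v\}\big)\le K\varepsilon.\tag{24}$$

**Theorem 1:** Let (B1)–(B3), (9) and (10) hold, and consider the greedy class with $H=0$. With probability at least $1-\delta$, the estimates are bounded by $K$ up to time $T$. On the same event, for all $n\le T$ except at most $K\alpha^{-1}\log(1/\varepsilon)$ of them, there is $\theta^\circ\in\mathcal E$ with
$$\max_i|\theta_i(n)-\theta^\circ|\le K\varepsilon.$$

*Proof:* For $\theta\in\Sigma$, the collection consisting of the vectors $w_i^*(\theta)$ and the sets of greedy actions takes at most $K$ values. This collection determines $\mathcal D(\theta)$. For each value with $0\notin\mathcal D(\theta)$, choose a unit vector $v$ strictly separating $\mathcal D(\theta)$ from zero, and define
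$$f_i(s,a,s')=q_i\min_{a'\text{ greedy at }s'}v^T\big[C_i-\gamma\phi(s',a')\phi(s,a)^T\big]w_i^*(\theta).$$
Then $\sum_i\bar\psi_iE_if_i=\min_{h\in\mathcal D(\theta)}v^Th\ge c_1$, with one constant $c_1>0$ for all these families. Apply Lemma 2 to them.

By (P1), each band is visited during a single time interval. By (P2), the times that are not quiet form at most $K$ intervals, of total length at most $K\log(1/\varepsilon)$. It therefore suffices to consider a quiet time $t=\alpha n$.

Let $n'=n-\lfloor1/\alpha\rfloor$. By (23), all the $\theta_i(k)$ and $\bar\theta(k)$ with $n'\le k\le n$ lie within some $h=K\varepsilon$ of $y(t)$. Put $y'=\mathcal T_h(y(t))$ and $\Gamma'=\Gamma_h(y(t))$. Every policy $\pi(k)$ or $\pi_i(k)$ in this window is greedy on $\Gamma'$.

Sum (19) over the window. Both $|x_n-x_{n'}|$ and $\alpha\sum_ke(k)$ are $O(\varepsilon)$, so $|g_{\Gamma'}(y')|\le K\varepsilon$. By (16), some $\theta^\circ\in\Sigma_{\Gamma'}$ is within $K\varepsilon$ of all the estimates in the window. All the policies used there are greedy at $\theta^\circ$.

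Suppose that $\theta^\circ\notin\mathcal E$, and take the corresponding $v$ and $(f_i)$. By Lemma 2(a),
$$q_iv^TF_i(k)\ge f_i(Z_i(k))+q_iv^T[\phi_i(k)d_i(k)^T-D_i]\xi(\theta^\circ)-K\big(\varepsilon+e(k)+\sqrt{\beta\ell}\big).$$
Multiply by $\alpha\psi_i(k)$ and sum over $i$ and $n'\le k<n$. By (8), Lemma 2(c) and the definition of $\nu$, the first term contributes at least $c_1/2-K\varepsilon$ and the second contributes $O(\varepsilon)$. Since $\beta\ell\le\varepsilon$,
$$v^T(\bar\theta(n)-\bar\theta(n'))\ge c_1/2-K\sqrt\varepsilon.$$
The left side is $O(\varepsilon)$, which contradicts (10). ∎

The next theorem is the main result. It replaces equilibria by local minimizers and has no exceptional times after the start-up phase.

**Theorem 2:** Let (B1)–(B3) and (9)–(11) hold, and consider the greedy class with
$$H\ge\rho^{-K/\rho}\log(2/\delta),\qquad(H+1)m\le T.$$
With probability at least $1-\delta$, the estimates are bounded by $K$ up to time $T$, and there is a minimizing set $\Lambda$ of $J$ such that
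$$\max_i\operatorname{dist}(\theta_i(n),\Lambda)+\max_{i,j}|\theta_i(n)-\theta_j(n)|\le K\varepsilon\quad\text{for all }(H+1)m\le n\le T.$$

*Proof:* Fix observations in the event of Lemma 2. This does not change the law of the perturbations. Divide time into *epochs* of $m$ steps. Values at the end of an epoch are taken just before the perturbation.

*Step 1: levels.* The *level* at the end of an epoch is the least $v\in\mathcal V$ with $U\le v+b$. It exists by (P1) and (P2). A perturbation adds at most $K\rho$ to $U$, which is less than a quarter of the smallest gap in $\mathcal V$. Hence the level never increases.

If the level is $v$, then by (P1) and (P2) the next epoch ends in one of two ways:

(A) $U<v-b$.

(B) The end of the epoch is quiet at level $v$.

In case (A), a zero perturbation makes the level smaller than $v$ one epoch later. This has probability $1/2$.

*Step 2: sublevel sets.* Since $J$ is convex on each policy cone, $\{J\le v\}$ is a finite union of compact convex sets. It has finitely many connected components. Any two points of a component are joined inside it by a polygonal path of length at most $K$. A component on which $J\equiv v$ is a minimizing set. Every other component contains a point with $J\le v-c$, because there are finitely many levels and components.

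In case (B), (24) places $y$ within $K\varepsilon$ of a point $\vartheta_0$ of some component $\Lambda$. If $J\equiv v$ on $\Lambda$, we say that the process is *captured*.

*Step 3: leaving any other component.* If the process is not captured, choose $\vartheta_1,\dots,\vartheta_k\in\Lambda$ with
$$k\le K/\rho,\qquad|\vartheta_{j+1}-\vartheta_j|\le\rho/4,\qquad J(\vartheta_k)\le v-c.$$
Suppose that an epoch ends in case (B) with $|y-\vartheta_j|\le\rho/4$. For a small constant $c_2$, the next perturbation satisfies
$$|u-(\vartheta_{j+1}-y)|\le c_2\rho^2$$
with probability at least $\frac12(c_2\rho)^p$. Since $z\le K\varepsilon$ beforehand, the values just after such a perturbation satisfy
$$|y^+-\vartheta_{j+1}|\le c_2\rho^2+K\varepsilon,\qquad U^+\le J(\vartheta_{j+1})+K(c_2\rho^2+\varepsilon+\omega^{-1/2}\rho^2).\tag{25}$$

If $j+1=k$, the new epoch ends in case (A). Otherwise, suppose that it ends in case (B). Then $U$ is first above the band of $v$, possibly for no time, and afterwards inside it. While $U>v+b$, (18) and (22) give $|\dot y|\le KG$ and $-\dot U\ge cG\sqrt{U-v}$. As in the usual Łojasiewicz argument, it follows that
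$$|\dot y|\le-K\frac d{dt}\sqrt{U-v}.$$
Inside the band, (23) applies. The path of $y$ during the epoch thus has length at most
$$K(c_2\rho^2+\varepsilon+\omega^{-1/2}\rho^2)^{1/2}+K\varepsilon\alpha m.$$
For small $c_2$, conditions (10) and (11) and the bound (25) imply that the epoch ends with $|y-\vartheta_{j+1}|\le\rho/4$. So the argument can be repeated until case (A) occurs.

Thus, from the end of any epoch, the process is captured or lowers its level within $K/\rho$ epochs, with conditional probability at least $\rho^{K/\rho}$. There are only $|\mathcal V|$ levels. After enlarging $K$, the same statement holds for capture alone. Apply it to successive blocks of epochs. By the choice of $H$, capture occurs by time $Hm$ with probability at least $1-\delta/2$.

*Step 4: capture is permanent.* Choose $r_0>0$ so that distinct components of each set $\{J\le v\}$, $v\in\mathcal V$, are more than $4r_0$ apart. After capture at $\Lambda$, we always have $J(y)\le U\le v+b+K\rho$. By compactness, for small $\rho$ and $\varepsilon$ this keeps $y$ within $r_0$ of $\{J\le v\}$.

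The jumps of $y$ are at most $2\rho\le r_0$, so $y$ stays within $r_0$ of $\Lambda$. There $J\ge v$, and hence $U\ge v$. By (P1), (P2) and (11), every $t\ge\alpha(H+1)m$ is quiet at level $v$. The point supplied by (24) must lie in $\Lambda$, so $\operatorname{dist}(y(t),\Lambda)\le K\varepsilon$. Lemma 4 transfers this bound to the agents. ∎

**Corollary 1:** Let (B1)–(B3) hold on a doubly stochastic network, with $\bar\psi_i=1/N$, and fix $\rho\le c$. Allow $K$ to depend also on $\rho$. For $T\ge K\tau\ell^5$, the parameters can be chosen so that $H=O(\log(2/\delta))$ and, with probability at least $1-\delta$, some minimizing set $\Lambda$ satisfies
$$\max_i\ \max_{T/2\le n\le T}\operatorname{dist}^2(\theta_i(n),\Lambda)\le K\Big(\frac{\ell^3}{NT}+\frac{\tau^2\ell^6}{T^2}\Big).\tag{26}$$

Suppose also that the agents sample a common linear MDP, with mean rewards $\phi(s,a)^T\theta_r$ and transition probabilities $\phi(s,a)^T\Omega\mathbf 1_{s'}$. If $\sum_iC_i$ is nonsingular, then (B3) holds automatically and $\Lambda=\{\theta^*\}$, where $Q_{\theta^*}$ is the optimal Q-function.

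*Proof:* Take the least admissible $H$, and put $m=\lfloor T/(2H+2)\rfloor$, $\alpha=K\ell/m$ and $\beta=\alpha/c$. Then $\beta=O(\ell^2/T)$. With equality in (9), $\varepsilon^2$ is bounded by the right side of (26), and $\log(1/\varepsilon)\le\ell$. Conditions (10) and (11) hold for $T\ge K\tau\ell^5$, so Theorem 2 applies.

In a linear MDP, put $f(\theta)=\theta-\gamma\Omega V_\theta$. Then $D_i\xi(\theta)=C_i(\theta_r-f(\theta))$, so
$$J(\theta)=\tfrac12(\theta_r-f(\theta))^T\Big(\sum_i\bar\psi_iq_iC_i\Big)(\theta_r-f(\theta)).$$
By Bellman's equation, $f(\theta)=h$ has the unique solution $\theta=h+\gamma\Omega V^h$, where $V^h$ is the optimal value function for the rewards $\phi^Th$. This solution is Lipschitz in $h$, so $f$ is a homeomorphism of $\mathbb R^p$. Hence $J$ is coercive, and its only local minimizer is $\theta^*=f^{-1}(\theta_r)$. ∎

*Remark 3:* The order $1/(NT)$ cannot be improved. Take one state, one action, $\phi=1$, and rewards $\pm1$. The two reward means $\pm(64NT)^{-1/2}$ cannot be distinguished from $NT$ samples with error probability below $1/4$, by Pinsker's inequality. The corresponding minimizers are at squared distance of order $1/(NT)$.

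*3) The Gibbs Class:* For smooth policies no thresholding is needed.

**Theorem 3:** Let (B1)–(B3), (9) and (10) hold, and consider the Gibbs class with $H=0$. With probability at least $1-\delta$, the estimates are bounded by $K$ up to time $T$, and
$$\frac1T\sum_{n<T}\max_i|\nabla J(\theta_i(n))|^2\le K\Big(\frac1{\alpha T}+\varepsilon^2\Big).$$
On a doubly stochastic network with $T\ge KN\tau^2\ell$, the choice $\beta=\sqrt{N/(T\ell)}$, $\alpha=c\beta$ gives the bound $K(\sqrt{\ell/(NT)}+N\tau^2\ell/T)$.

*Proof:* By Sard's theorem, choose a regular value $J_0\ge1+\max_{|\theta|\le K_0+2}J(\theta)$. Define $B$ and $T'$ as in Step 1 of Lemma 4, whose estimates remain valid. Replace $L_\pi$ by the Jacobian $L(\theta)$ of $\xi$, which is Lipschitz on bounded sets. Then $\nabla J=L^T\bar Y\xi$.

Equation (6) acquires the additional term
$$\chi_i(n)=-\gamma[\hat\phi_i(n)-\nabla V_{\theta_i(n)}(S_i'(n))]\phi_i(n)^Tw_i(n).$$
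Set these terms to zero after $T'$. Given observations in the event of Lemma 2, they are bounded martingale differences when ordered by time and then by agent. Put $\chi=\sum_i\psi_iq_i\chi_i$. By Azuma's inequality, $\max_n|\langle\chi\rangle_n|\le K\sigma\sqrt{\alpha\ell}$ with probability at least $1-\delta/2$.

Now set
$$x_n=\bar\theta(n)+L(\bar\theta(n))^T\eta(n)\xi(\bar\theta(n))-\langle\chi\rangle_n,\qquad y=x,\qquad g=\nabla J(y).$$
Step 2 of Lemma 4 holds with $P_\Gamma=I$. Indeed, (8) removes $\chi$ up to $O(\alpha\varepsilon)$. In place of (15), use $\|L(\theta_i(n))-L(\bar\theta(n))\|\le K\varepsilon$ and $\|L(\bar\theta(n+1))-L(\bar\theta(n))\|\le K\alpha$. Each contributes $O(\alpha\varepsilon)$. Step 3 and the computation of $\dot U$ are unchanged, so $\dot U\le-G^2/2+K\varepsilon^2$.

The set $\{J=J_0\}$ is compact and contains no critical point. Hence, near $U=J_0$, either $z\ge c$ or $|g|\ge c$, and $U$ cannot cross $J_0$ upwards. It follows as before that $T'=T$.

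Integration gives $\int_{t_0}^{\alpha T}|g|^2\le K(1+\alpha T\varepsilon^2)$. During step $n\ge n_0$ we have $|\nabla J(\theta_i(n))-g(t)|\le K\varepsilon$. The first $n_0\le1/\alpha$ steps contribute at most $K/(\alpha T)$ to the average. ∎

*Remark 4:* The constants depend on the geometry of $J$ and can be very large, so no polynomial dependence on $p$ is claimed. We dispense with (A6) and (A7) of [1], weaken (A8)–(A9), and allow a fixed ratio $\alpha/\beta$. In return, we assume bounded rewards, geometric mixing and smallness of $\beta\ell$.

## V. An Example of a Consensus Trap

The following example shows that $\mathcal E$ in Theorem 1 cannot be replaced by the set of Clarke stationary points of $J$.

Take one state and two actions, with features $(\phi_1,\phi_2)=(2,1)$, deterministic rewards $(r_1,r_2)=(1,-4)$ and $\gamma=0.9$. The optimal Q-function is $(10,5)$, represented exactly by $\theta^*=5$. There are two agents, and agent $i$ always plays action $i$. Let $q_i=1$, $a_{11}=a_{22}=3/4$ and $a_{12}=a_{21}=1/4$. Then
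$$J(\theta)=\begin{cases}4.25-0.35\,\theta+0.305\,\theta^2,&\theta\le0,\\0.17(\theta-5)^2,&\theta\ge0.\end{cases}$$
The Clarke subdifferential at zero is $[-1.7,-0.35]$. The only stationary point is $\theta^*=5$.

**Proposition 1:** Let $H=0$, $\alpha\le0.001$ and $\beta\le1/4$. Suppose that $\theta_1(0)=\theta_2(0)=\theta_0\in[-0.004,-\alpha]$ and $|\phi_iw_i(0)-r_i|\le0.01$. Then $|\theta_i(n)|\le0.005$ for all $n$.

*Proof:* While $|\theta_i|\le0.005$, we have $|\Delta_i-r_i|\le0.01$. The next value of $\phi_iw_i$ is a convex combination of $\phi_iw_i$ and $\Delta_i$, so $|\phi_iw_i-r_i|\le0.01$ persists. Hence $F_i$ is within $0.05$ of $r_i(\phi_i-0.9\hat\phi_i)$.

Put $s=(\theta_1+\theta_2)/(2\alpha)$ and $d=(\theta_1-\theta_2)/(2\alpha)$. One step adds $(F_1+F_2)/2$ to $s$ and replaces $d$ by the average of $d$ and $(F_1-F_2)/2$. When $\theta_2<0$, there are two cases.

| $\hat\phi_1$ | Possible only if | $(F_1+F_2)/2$ | $(F_1-F_2)/2$ |
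|---|---|---|---|
| $1$ | $s\le-d$ | $[0.3,\,0.4]$ | $[0.7,\,0.8]$ |
| $2$ | $s\ge-d$ | $[-0.15,\,-0.05]$ | $[0.25,\,0.35]$ |

After the first step,
$$\theta_0/\alpha\le s\le0.15,\qquad0.25\le d\le0.8.$$
These bounds imply $\theta_2<0$ and $|\theta_i|\le0.005$. They are also preserved. The variable $d$ is averaged with a number in $[0.25,0.8]$. The variable $s$ increases only from $s\le-0.25$, and decreases only from $s\ge-0.8$. Induction completes the proof. ∎

With a fixed deterministic tie-breaking rule, the example satisfies (A1)–(A9) of [1]. In particular, the estimates are bounded, $C_1=4$, $C_2=1$, and the scalar in (A9) is $2.3$ or $-0.4$. Thus, for the greedy class, Theorem 2 of [1] does not hold if stationarity is understood in the Clarke or Fréchet sense.

The cause is that estimates differing by only $O(\alpha)$ can keep selecting different greedy actions. The origin does belong to $\mathcal E$, as one sees by taking $\hat\phi_1=16/9$ and $\hat\phi_2=1$ in (3). With the start-up perturbations, Theorem 2 brings both agents to within $K\varepsilon$ of $\theta^*=5$.

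## VI. Conclusion

Distributed Greedy-GQ admits finite-time guarantees with linear speedup for both policy classes, without a tightness assumption and without full exploration by any single agent. For the greedy policy, consensus can create equilibria that are not stationary points of the criterion. A randomized start-up phase removes them and yields last-iterate convergence to local minimizers at the rate $\tilde O(1/(NT))$. It remains open which classes of MDPs allow constants polynomial in the dimension, and whether the shared random seed can be avoided.
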